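# THE LIMITS OF RESPONSE-DEPENDENT KERNEL WEIGHTING IN NONPARAMETRIC BINOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Okumura and Naito (2004) weight each observed proportion in a kernel average by its estimated inverse variance. We ask how much any such use of the responses can gain. There are $K$ equispaced covariates with $N\asymp K^\nu$ subjects each, $0\le\nu\le1$. A curve of Hölder smoothness $\beta>2$, with slope bounded away from zero, is estimated at an interior point using one nonrandom bandwidth.

For symmetric unimodal step kernels whose heights are multiples of the lowest one, we find the exact minimax rate over all functions of the kernel-weighted frequency table of the responses. Below an explicit threshold for $\nu$, equal to $3/(5\beta-3)$ for even $\beta$, the unweighted Nadaraya–Watson estimator is asymptotically minimax in this class, constant included. Above the threshold it is beaten by a power of $K$. From $\nu=2/(2\beta-1)$ onward, the unrestricted minimax rate is attained. For general bounded symmetric unimodal kernels of compact support, the upper bounds remain valid, and the lower bounds hold for all ratios of kernel sums.

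KEYWORDS: Binomial regression, Kernel, Minimax lower bound, Replication, Weighting

## 1 Introduction

In a quantal experiment, $N$ subjects are tested at each of the covariate values $x_1,\dots,x_K$. The number $Y_i$ who respond at $x_i$ has the binomial distribution $B(N,p(x_i))$, and the curve $p$ is to be estimated from the $n=NK$ responses. Kernel averages for this purpose were studied by Copas (1983) and Staniswalis and Cooper (1988). With a nonnegative kernel their mean squared error (MSE) is in general of order $n^{-4/5}$, however smooth the curve. The best rate over all estimators at smoothness $\beta$ is $n^{-2\beta/(2\beta+1)}$ [Stone (1980)].

Okumura and Naito (2004) kept the nonnegative kernel and multiplied it by the inverse of a variance estimate computed from $Y_i$. They derived MSE expansions, proposed bias adjustments, and identified curves on which weighting by the true variances improves on the Nadaraya–Watson estimator. Later work treats localized power divergences [Okumura and Naito (2006)] and weighted local linear fits [Okumura (2011)]. These papers analyse particular weights. They leave open what the best response-dependent weighting of a kernel average can achieve.

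The four practicable estimators of the 2004 paper use the data only through the kernel-weighted frequencies of the counts $0,1,\dots,N$. We therefore study all functions of this table. The table estimates a binomial mixture, and when $p$ is increasing, $p(x)$ is the median of the mixing distribution. The Nadaraya–Watson estimator estimates its mean. The question is whether the table reveals the difference between the two accurately enough to correct for it. We show that the answer depends on the amount of replication, and we locate the thresholds.

The closest minimax results that we know concern two neighbouring problems.

* For independent draws from a binomial mixture, Tian et al. (2017) and Vinayak et al. (2019) give rates in Wasserstein distance. Lee and Kennedy (2026) give pointwise rates for a smooth mixing density, with transitions in the number of trials.
* For monotone regression with shuffled responses, Rigollet and Weed (2019) and Durot and Mukherjee (2024) give global rates without smoothness, the latter under vanishing noise.

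Our problem differs in that the design is fixed, the observations carry unequal weights, and the spread of the mixing distribution is chosen through the bandwidth. Our rates do not follow from these results. The value of local medians at low noise levels also appears in Arias-Castro and Donoho (2009), in the setting of edge preservation.

Section 2 defines the classes of estimators and constructs new members. Section 3 gives the rates and the exact constant, and Section 4 compares the estimators. Section 5 discusses the mechanism and the assumptions, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Response-weighted kernel estimators

Let $x_i=(i-1)/(K-1)$ and $p_i=p(x_i)$, and let $Y_i\sim B(N,p_i)$ be independent. Put $\bar Y_i=Y_i/N$ and $v(t)=t(1-t)$. Fix $x\in(0,1)$. For a kernel $\phi$ and a bandwidth $h$, write
$$u_i=\frac{x_i-x}{h},\qquad w_i=\phi(u_i),\qquad \langle z\rangle=\frac{\sum_iw_iz_i}{\sum_iw_i},$$
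and let $\mu_j=\int u^j\phi(u)\,du$ and $R(\phi)=\int\phi^2$. The Nadaraya–Watson estimator is $\hat p_{NW}=\langle\bar Y\rangle$.

A *ratio estimator* is a statistic
$$\frac{\sum_iw_if_1(Y_i)}{\sum_iw_if_0(Y_i)},\qquad f_0>0,\tag{2.1}$$
where $f_0$ and $f_1$ are arbitrary functions that may depend on $K$, $N$, $h$ and $x$. If all $w_i$ vanish, it is read as a constant. The estimators $\hat p_1$ and $\hat p_2$ of Okumura and Naito have $f_0(y)=1/\hat v(y)$ and $f_1(y)=y/\{N\hat v(y)\}$, where $\hat v$ is a variance estimate. Their bias-adjusted versions $\hat p_3$ and $\hat p_4$ are affine functions of these, so they also have the form (2.1).

A *table estimator* is any real function of
$$H=(H_0,\dots,H_N),\qquad H_y=\sum_iw_i\mathbf 1\{Y_i=y\}.\tag{2.2}$$
Ratio estimators, weighted medians and local constant M-estimators are examples. This is the class obtained when the weight function may itself be tuned from the table. Indeed, any value strictly between the smallest and largest $\bar Y_i$ with $w_i>0$ equals $\langle e^{\lambda\bar Y}\bar Y\rangle/\langle e^{\lambda\bar Y}\rangle$ for some $\lambda$.

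We now construct table estimators of higher order. With $(y)_j$ denoting the falling factorial, let
$$U_l(y;t)=\sum_{j=0}^l\binom lj(-t)^{l-j}\frac{(y)_j}{(N)_j},\qquad l\le N.$$
Then $U_l(Y_i;t)$ is the classical unbiased estimator of $(p_i-t)^l$. For an integer $k\ge0$ with $2k+1\le N$ and a curve $q$, put
$$\Delta_k(q)=\max_{1\le l\le 2k+1}h^{-l}\Big|\big\langle U_l(Y;q(x))-\{q-q(x)\}^l\big\rangle\Big|.\tag{2.3}$$
This criterion depends on the data only through $H$. Define $\tilde p_k=\hat q(x)$, where $\hat q$ minimizes $\Delta_k$ over the compact class $\mathcal P$ of Assumption 3 below, with ties broken as a function of $H$.

For $k=1$ there is a closed-form alternative. Let $\hat M_l=\langle U_l(Y;\hat p_{NW})\rangle$ and define the *skewness-adjusted estimator*
$$\hat p_S=\hat p_{NW}-\left[\frac{\mu_2^2}{3(\mu_4-\mu_2^2)}\,\frac{\hat M_3}{\hat M_2}\right]_h.\tag{2.4}$$
Here $[\,\cdot\,]_h$ is truncation to $[-h,h]$, and the correction is zero if $\hat M_2=0$. It is a kernel analogue of Haldane's (1942) approximation $\kappa_3/(6\kappa_2)$, in terms of cumulants, to the difference between mean and median.

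## 3 Theoretical performances

### 3.1 Rates of convergence

The following three assumptions are in force throughout.

**Assumption 1** $K\to\infty$ and $N\asymp K^\nu$ for a fixed $\nu\in[0,1]$. Bounded $N$ is the case $\nu=0$.

**Assumption 2** The kernel $\phi$ is a bounded even density. It is nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero outside $[-1,1]$.

**Assumption 3** Fix $\beta>2$, $L>0$, $0<\theta_-<\theta_+<1$ and $0\le a_-<a_+$, and let $s$ be the largest integer less than $\beta$. The curve belongs to the class $\mathcal P$ of functions on $[x-\bar h,x+\bar h]\subset[0,1]$ satisfying
$$\theta_-\le p(x)\le\theta_+,\qquad a_-\le p'(x)\le a_+,\qquad |p^{(j)}(x)|\le L\quad(2\le j\le s),$$
$$|p^{(s)}(t)-p^{(s)}(t')|\le L|t-t'|^{\beta-s}.$$
The constant $\bar h>0$ is small enough that all members of $\mathcal P$ take values in $(0,1)$.

A lower bound for completely arbitrary functions of the table needs one more condition, for a reason given in Section 5.

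**Assumption 4** The kernel is a step function with finitely many steps, each of positive length. Its heights are integer multiples of its lowest positive height.

The rectangular kernel satisfies Assumption 4. So does a continuous kernel rounded to any fixed number of decimal places, after rescaling.

Let $\mathcal E_h$ be the class of **all table estimators** with bandwidth $h$ when Assumption 4 holds, and the class of **all ratio estimators** otherwise. Define
$$\mathcal R(h)=\inf_{T\in\mathcal E_h}\sup_{p\in\mathcal P}E_p\{T-p(x)\}^2,\qquad \mathcal R=\inf_{0<h\le\bar h}\mathcal R(h).$$
For integers $0\le k<\beta/2$, put $\beta_k=\min(2k+2,\beta)$ and
$$h_k=\max\Big\{n^{-1/(2\beta_k+1)},\ (nN^{2k})^{-1/(2\beta_k+4k+1)}\Big\},\qquad r_k=h_k^{\beta_k},\qquad r=\min_kr_k.\tag{3.1}$$
In particular $r_0=n^{-2/5}$.

**Theorem 3.1** *Under Assumptions 1–3, there is $c>0$ such that $\mathcal R\ge c\,r^2$ for all large $K$.*

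**Theorem 3.2** *Under Assumptions 1–3, let $a_->0$, $0\le k<\beta/2$, $N\ge2k+1$ and $h=h_k$. Then*
$$\sup_{p\in\mathcal P}\mathrm{MSE}[\tilde p_k]=O(r_k^2).$$
*For $k=1$ the same bound holds for $\hat p_S$. If Assumption 4 also holds, then $\mathcal R\asymp r^2$ for every $\nu\in[0,1]$.*

**Corollary 3.3** *Under Assumptions 1–4, let $a_->0$ and let $\beta\ge4$ be an even integer. Then*
$$\mathcal R\asymp\begin{cases}(NK)^{-4/5},&0\le\nu\le\dfrac3{5\beta-3},\\[3mm](N^{\beta-1}K)^{-2\beta/(4\beta-3)},&\dfrac3{5\beta-3}\le\nu\le\dfrac2{2\beta-1},\\[3mm](NK)^{-2\beta/(2\beta+1)},&\dfrac2{2\beta-1}\le\nu\le1.\end{cases}$$

### 3.2 The exact constant

For general $\beta>2$, let
$$\nu_*=\min_{1\le k<\beta/2}\frac{8k+2-\beta_k}{(10k+1)\beta_k-8k-2}.\tag{3.2}$$
Comparing exponents in (3.1) shows that $\min_{k\ge1}r_k/r_0$ has the order of a positive power of $K$ when $\nu<\nu_*$, and of a negative power when $\nu>\nu_*$. We have $0<\nu_*<2/(2\beta-1)$, and $\nu_*=3/(5\beta-3)$ for even $\beta$. Below this threshold, weighting cannot improve even the constant.

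**Theorem 3.4** *Under Assumptions 1–3, suppose that either (I) $\nu<\nu_*$, or (II) $a_-=0$ and $\nu<2/3$. Let $\bar v$ be the maximum of $v$ on $[\theta_-,\theta_+]$. Then*
$$n^{4/5}\,\mathcal R\ \longrightarrow\ \frac54\{\bar vR(\phi)\}^{4/5}(L\mu_2)^{2/5}.\tag{3.3}$$
*The limit is attained by $\hat p_{NW}$ with $h=\{\bar vR(\phi)/(L^2\mu_2^2n)\}^{1/5}$.*

## 4 Asymptotic comparisons

### 4.1 Comparison below the threshold

Theorem 3.4 applies to $\hat p_1,\dots,\hat p_4$ for every kernel in Assumption 2. Under (I) or (II), no choice of cellwise variance estimate, weight function, affine bias adjustment or bandwidth gives a smaller limiting worst-case MSE than $\hat p_{NW}$. This remains true when $[\theta_-,\theta_+]$ is a short fixed interval near zero, where the variances change fastest in relative terms.

Okumura and Naito show that their ideal estimator wins under a sign condition involving $p''(x)$. The two statements are compatible. Our lower bound averages over curves with $p''=L$ and $p''=-L$, so a gain for one sign is paid for by a loss for the other.

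### 4.2 Comparison above the threshold

When $a_->0$ and $\nu>\nu_*$, the MSE improves by a power of $K$, although only one nonnegative kernel and one bandwidth are used. Two instances of Corollary 3.3 are shown below.

| $\beta$ | $\hat p_{NW}$ is minimax for | Intermediate rate | Unrestricted rate is attained for |
|---|---|---|---|
| 4 | $\nu<3/17$ | $(N^3K)^{-8/13}$ | $\nu\ge2/7$ |
| 6 | $\nu<1/9$ | $(N^5K)^{-4/7}$ | $\nu\ge2/11$ |

For $\beta\le4$, the two explicit estimators $\hat p_{NW}$ and $\hat p_S$ suffice to attain $r^2$ for every $\nu$. Both thresholds tend to zero as $\beta$ grows. Hence any $\nu>0$ gives the unrestricted rate for sufficiently smooth curves, whereas bounded $N$ gives no improvement at any finite smoothness.

## 5 Considerations

The exponents can be understood as follows. Within the window the $p_i$ have spread of order $h$, while $\bar Y_i$ has noise of order $N^{-1/2}$. Removing $k$ even terms from the bias requires $2k+1$ moments of the $p_i$. Each additional pair of moments multiplies the standard error by $(Nh^2)^{-1}$ when $Nh^2<1$.

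Okumura and Naito assume $Nh^2\to0$, which at $h\asymp n^{-1/5}$ means $\nu<2/3$. Part (II) of Theorem 3.4 shows that nothing can be gained anywhere in this range if the slope may vanish. In particular, the condition $a_->0$ cannot be dropped from Theorem 3.2.

Some condition like Assumption 4 is also necessary. Suppose that $\phi$ is proportional to $\sqrt2$ on $|u|\le1/2$ and to $1$ on $1/2<|u|\le1$. Since $\sqrt2$ is irrational, the exact value of $H$ determines the frequencies in both regions. One can then compute the rectangular-kernel averages $A_h$ and $A_{h/2}$. For $\beta=4$, the extrapolation $(4A_{h/2}-A_h)/3$ has MSE $O(n^{-8/9})$ at $h=n^{-1/9}$, even with $N=1$. Assumption 4 prevents a second bandwidth from being encoded in the digits of the weights.

## 6 Concluding remarks

We have determined how far response-dependent weighting of a kernel average can go under the stated assumptions. The lower bounds concern this scheme. They do not apply to higher-degree local polynomial fits, which use the covariates in other ways.

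Three questions remain open. We have not shown that the faster rates can be attained by (2.1) with nonrandom $f_0$ and $f_1$. We have not found the constant at or above $\nu_*$ when $a_->0$. We have also not treated data-driven bandwidths.

## Appendix

We first prove the theorems, using two lemmas that are stated and proved at the end. The letters $c$ and $C$ denote positive constants independent of $K$ and $h$, and $K$ is taken large. We repeatedly use the Riemann sum bound
$$\sum_{|x_i-x|\le b}F\Big(\frac{x_i-x}b\Big)=(K-1)b\int_{-1}^1F(u)\,du+O(1),\qquad 0<b\le\bar h,\tag{A.1}$$
which is uniform over functions $F$ with bounded supremum and total variation.

Put
$$V_k(h)=(nh)^{-1/2}\max\{1,(Nh^2)^{-k}\}.$$
This function decreases in $h$, and $V_k(h_k)=r_k\ge n^{-1/2}$. From (3.1),
$$Nh_k^2=\max\big\{X_k^{1/(2\beta_k+1)},\,X_k^{1/(2\beta_k+4k+1)}\big\},\qquad X_k=N^{2\beta_k-1}/K^2.\tag{A.2}$$
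Let $\bar k$ be the largest integer less than $\beta/2$, so that $\beta_{\bar k}=\beta$. Fix $u_*\in(0,1)$. Under Assumption 4, choose it so that $\phi$ is constant on $[-u_*,u_*]$.

For two curves define
$$d(p,q)=\sup_{T\in\mathcal E_h}\sup_t\big|\Pr\nolimits_p(T\le t)-\Pr\nolimits_q(T\le t)\big|.$$
Taking $t$ midway between $p(x)$ and $q(x)$ gives the two-point bound
$$p,q\in\mathcal P,\quad d(p,q)\le\tfrac12\quad\Longrightarrow\quad\mathcal R(h)\ge\{p(x)-q(x)\}^2/16.\tag{A.3}$$
The members of $\mathcal P$ are uniformly bounded away from 0 and 1, so Pinsker's inequality gives
$$d(p,q)^2\le CN\sum_{|x_i-x|\le h}(p_i-q_i)^2,\qquad p,q\in\mathcal P.\tag{A.4}$$

**Proof of Theorem 3.1.** It suffices to bound $\mathcal R(h)$ along an arbitrary sequence of bandwidths. Fix $\theta\in(\theta_-,\theta_+)$ and $a\in(a_-,a_+)$, and let $p^\circ(t)=\theta+a(t-x)$.

Suppose first that $\nu\ge2/(2\beta-1)$. Then $r\asymp b^\beta$ with $b=n^{-1/(2\beta+1)}$, by (3.1) and (A.2). Take a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. For small $c$, the curve $q=p^\circ+cb^\beta\psi((\cdot-x)/b)$ lies in $\mathcal P$. The result follows from (A.3) and (A.4), as in the classical argument.

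Now let $\nu<2/(2\beta-1)$, so that $\nu<2/3$. By (A.2), there is $\kappa>0$ with $Nh_k^2=O(K^{-\kappa})$ for all $k$. We prove the following claim, which is used again for Theorem 3.4.

*Claim. There is $c_0>0$ with the following property. For any sequences $h$ and $\rho$ such that*
$$n^{-1/2}\le\rho=O(n^{-2/5}),\qquad\rho<h^2,\qquad\rho\le\min_{k\ge1}r_k,\tag{A.5}$$
*we have $\mathcal R(h)\ge c_0\rho^2$ for all large $K$.*

We apply Lemma 2 in two cases. In both, $b\ge u_*n^{-1/4}$, so that $Kb\ge K^{1/2}$.

*Case 1: $h^\beta\le\rho$.* Let $k$ be the least index with $h^{\beta_k}\le\rho$. Then $k\ge1$, and $\rho<h^{2k}$ by minimality. Since $h^{\beta_k}\le r_k$, we have $h\le h_k$. Hence $Nh^2=O(K^{-\kappa})$ and $V_k(h)\ge r_k\ge\rho$.

Let $\psi$ be the orthogonal polynomial of degree $2k$ for the weight $\phi$. It is even and has simple zeros, so we may normalize it by $\psi(0)=1$. Put
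$$q=p^\circ+c\rho\,\psi((\cdot-x)/h).$$
The added polynomial has degree $2k\le s$, and its derivatives at $x$ are bounded by $Cc\rho h^{-2k}\le Cc$. Thus $q\in\mathcal P$ for small $c$. Lemma 2 with $b=h$, $\delta=c\rho$ and $J=2k$ gives
$$d(p^\circ,q)\le C\{c\rho/V_k(h)\}^{1/2}+o(1)\le Cc^{1/2}+o(1).$$
For small $c$, (A.3) applies.

*Case 2: $h^\beta>\rho$.* Put $b=u_*\rho^{1/\beta}$. Then $b\le u_*h$ and $b\le h_{\bar k}$. Fix $J$ so large that $n^{1/2}K^{-\kappa J/2}\to0$.

Choose a smooth $\chi_0$ supported in $(-1/2,1/2)$ with $\chi_0(0)=1$. Choose a smooth nonzero $\chi_1\ge0$ supported in $(1/2,1)$. Set $\psi=\chi_0-\chi_1Q$, where the polynomial $Q$ of degree less than $J$ solves
$$\int\phi(bu/h)\,u^j\psi(u)\,du=0,\qquad0\le j<J.$$
The matrix of this system dominates the fixed positive definite matrix $\phi(u_*)\big(\int\chi_1u^{j+l}du\big)_{j,l}$. Hence each derivative of $\psi$ is bounded uniformly in $b/h$.

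Since $\rho=(b/u_*)^\beta$, the curve $q=p^\circ+c\rho\,\psi((\cdot-x)/b)$ belongs to $\mathcal P$ for small $c$. Lemma 2 gives $d(p^\circ,q)\to0$, and (A.3) applies. In neither case does $c$ depend on the implied constant in (A.5). This proves the claim.

If $h^2>r$, apply the claim with $\rho=r$. If $h^2\le r$, then $h\le n^{-1/5}$, and (A.4) gives
$$d(p^\circ,p^\circ+cr)^2\le Cc^2N(Kh+1)r^2\le Cc^2.$$
A final use of (A.3) completes the proof. ∎

**Proof of Theorem 3.2.** Let $h=h_k$, $m=Kh$ and $\theta=p(x)$. All bounds are uniform over $p\in\mathcal P$. By (A.1), $\langle u^j\rangle=\mu_j+O(1/m)$. Since $\nu\le1$, we also have $h/m=1/K=O(r_k)$, and $r_k\le h^2$.

*The stochastic error.* Put $Z_l(t)=\langle U_l(Y;t)-(p-t)^l\rangle$ and
$$\xi=\Delta_k(p)=\max_{1\le l\le2k+1}h^{-l}|Z_l(\theta)|.$$
As a function of the $N$ binary responses at $x_i$, $U_l(Y_i;\theta)$ is the U-statistic with kernel $\prod_{j=1}^l(y_j-\theta)$. Its orthogonal decomposition [Hoeffding (1948)] gives
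$$\operatorname{Var}U_l(Y_i;\theta)=\sum_{j=1}^l\binom lj^2\binom Nj^{-1}v(p_i)^j(p_i-\theta)^{2(l-j)}\le Ch^{2l}\sum_{j=1}^l(Nh^2)^{-j}.$$
The normalized kernel weights are $O(1/m)$. Therefore
$$E(h\xi)^2\le CV_k(h)^2=Cr_k^2.\tag{A.6}$$
The identity $Z_l(t)=\sum_{j=1}^l\binom lj(\theta-t)^{l-j}Z_j(\theta)$ also gives
$$|Z_l(t)|\le Ch^l\xi\qquad\text{whenever }|t-\theta|\le h.\tag{A.7}$$
By (A.6), it is enough to bound the error of each estimator by $C(h\xi+r_k)$.

*The estimator $\tilde p_k$.* Write $q=\hat q$, $t=q(x)$ and $g=p-q$. We have $\Delta_k(q)\le\xi$. The term $l=1$ gives $|\langle g\rangle|\le2h\xi$, and so
$$|g(x)|=|\theta-t|\le Ch(h+\xi).\tag{A.8}$$
This suffices when $\xi$ exceeds a small fixed constant $\xi_0$.

Suppose that $\xi\le\xi_0$. Then $|t-\theta|\le h$, and (A.7) together with $\Delta_k(q)\le\xi$ gives
$$|\langle(p-t)^l-(q-t)^l\rangle|\le Ch^l\xi,\qquad1\le l\le2k+1.$$
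By (A.8), $p_i-t=h\{p'(x)u_i+O(h+\xi)\}$, while $q_i-t=h\{q'(x)u_i+O(h)\}$. Factoring the difference of powers yields
$$(p_i-t)^l-(q_i-t)^l=g(x_i)\,h^{l-1}\{\alpha_lu_i^{l-1}+O(h+\xi)\},$$
where $\alpha_l=\sum_{j=0}^{l-1}p'(x)^jq'(x)^{l-1-j}\ge l\,a_-^{l-1}>0$. Let $\|g\|_\infty$ be the supremum of $|g|$ on $[x-h,x+h]$, and put $\varepsilon=h\xi+(h+\xi)\|g\|_\infty$. It follows that
$$|\langle u^jg\rangle|\le C\varepsilon,\qquad0\le j\le2k.\tag{A.9}$$

By Taylor's theorem, for $|u|\le1$,
$$g(x+hu)=g_0(u)+\gamma u^{2k+1}+O(r_k),\qquad\deg g_0\le2k,\quad|\gamma|\le Cr_k/h,$$
where $\gamma=0$ if $\beta\le2k+1$. The matrix $\Sigma=(\langle u^{j+l}\rangle)_{0\le j,l\le2k}$ converges to a positive definite limit. By (A.9), the coefficient vector of $g_0$ equals
$$-\gamma\,\Sigma^{-1}\big(\langle u^{j+2k+1}\rangle\big)_{0\le j\le2k}+O(\varepsilon+r_k).\tag{A.10}$$
Thus $\|g\|_\infty\le C(\varepsilon+r_k/h)$. For small $\xi_0$ and $h$, the term $(h+\xi)\|g\|_\infty$ can be absorbed, giving $\|g\|_\infty\le C(h\xi+r_k/h)$. Since $r_k\le h^2$, we obtain $\varepsilon\le C(h\xi+r_k)$.

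The odd moments of $\phi$ vanish. Hence the zeroth coordinate of $\Sigma^{-1}(\langle u^{j+2k+1}\rangle)_j$ would be zero if each $\langle u^j\rangle$ were replaced by $\mu_j$, and so it is $O(1/m)$. Now (A.10) gives
$$|g(x)|=|g_0(0)|\le C\{\varepsilon+r_k+|\gamma|/m\}\le C(h\xi+r_k),$$
because $|\gamma|/m=O(h/m)=O(r_k)$.

*The estimator $\hat p_S$.* Here $k=1$ and $h^4\le r_1=o(h^2)$. If $\xi>\xi_0$, the truncation bounds the error by $h+h\xi+Ch^2\le Ch\xi$.

Suppose that $\xi\le\xi_0$. Put $c_1=p'(x)h\asymp h$, $c_2=p''(x)h^2/2$ and $M_l=\langle(p-\langle p\rangle)^l\rangle$. Taylor's theorem gives $\langle p\rangle=\theta+c_2\mu_2+O(r_1)$ and
$$p_i-\langle p\rangle=c_1u_i+c_2(u_i^2-\mu_2)+c_3u_i^3+O(r_1),\qquad c_3=O(h^3).$$
Averages of odd powers of $u_i$ are $O(1/m)$, so
$$M_2=c_1^2\mu_2+O(r_1),\qquad M_3=3c_1^2c_2(\mu_4-\mu_2^2)+O(h^2r_1).$$
Since $|\hat p_{NW}-\langle p\rangle|\le h\xi$, (A.7) gives $\hat M_l-M_l=O(h^l\xi)$. For small $\xi_0$ we therefore have $\hat M_2\asymp h^2$, and the expression inside the brackets in (2.4) equals $c_2\mu_2+O(h\xi+r_1)$. The truncation is then inactive, and the required bound follows.

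For the last assertion, choose $k$ to minimize $r_k$. If $\nu>0$, then $N\ge2k+1$ eventually. If $\nu=0$, the minimizer is eventually $k=0$. Theorem 3.1 supplies the matching lower bound. ∎

**Proof of Corollary 3.3.** The third range was identified at the start of the proof of Theorem 3.1. For $\nu\le2/(2\beta-1)$, (A.2) shows that the second term in (3.1) determines the order of $h_k$. So $r_k\asymp K^{-e_k}$, where, with $z=8k+5$,
$$e_k=\frac{(2k+2)\{1+(2k+1)\nu\}}{8k+5}=\frac1{16}\Big\{\nu z+4+2\nu+\frac{3(4-\nu)}z\Big\}.$$
This is convex in $z$, so the maximum is at $k=0$ or $k=\beta/2-1$. These two values coincide at $\nu=3/(5\beta-3)$, and the second is the larger one beyond that point. ∎

**Proof of Theorem 3.4.** Put $\delta=n^{-2/5}$ and $\tau=hn^{1/5}$. For fixed $\tau$, uniformly over $\mathcal P$, the estimator $\hat p_{NW}$ has bias $p''(x)\mu_2h^2/2+o(h^2)$ and variance $\{v(p(x))R(\phi)+o(1)\}/(nh)$. Its maximal MSE, divided by $\delta^2$, therefore tends to
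$$\frac{\bar vR(\phi)}\tau+\frac{L^2\mu_2^2\tau^4}4.\tag{A.11}$$
The minimum of (A.11) is the right side of (3.3), attained at the stated bandwidth.

For the lower bound, take any bandwidth sequence. By passing to subsequences we may assume that $\tau\to\tau_0\in[0,\infty]$. Let $p^\circ$ be as before, with $a\in(a_-,a_+)$ in case (I) and $a=0$ in case (II). Let $A>0$ be an arbitrary constant.

If $\tau_0=0$, then $d(p^\circ,p^\circ+A\delta)\to0$ by (A.4). Since $A$ is arbitrary, (A.3) gives $\mathcal R(h)/\delta^2\to\infty$.

If $\tau_0=\infty$, the same conclusion holds. In case (I) it follows from the claim with $\rho=A\delta$. In case (II), take $q(x+hu)=\theta+A\delta(1-u^2/\mu_2)$. This curve is eventually in $\mathcal P$, because $\delta/h^2\to0$. Lemma 2 with $a=0$, $b=h$ and $J=1$ gives $d(p^\circ,q)\to0$, and (A.3) applies.

Now let $0<\tau_0<\infty$. For $|z|\le A$, define
$$p_{z,\pm}(t)=p^\circ(t)+\delta z\pm\frac L2\{(t-x)^2-\mu_2h^2\},\qquad q_z(t)=p^\circ(t)+\frac{\delta z}{R(\phi)}\,\phi\Big(\frac{t-x}h\Big).$$
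The curves $p_{z,\pm}$ lie in $\mathcal P$, and $p_{z,\pm}(x)=\theta+\delta(z\mp\gamma)$ with $\gamma=L\mu_2\tau^2/2$. The curve $q_z$ is only a comparison device and need not lie in $\mathcal P$.

All three perturbations of $p^\circ$ have $\phi$-weighted mean $\delta z$. Also $Nh^2\asymp N^{3/5}K^{-2/5}$, which is a negative power of $K$. Lemma 2 with $b=h$ and $J=1$ therefore gives $d(p_{z,\pm},q_z)\to0$, uniformly in $|z|\le A$.

Given $T\in\mathcal E_h$, let $S$ be $(T-\theta)/\delta$ truncated to a fixed interval containing all the targets $z\mp\gamma$. Truncation does not increase the losses. The losses $(S-z\pm\gamma)^2$ are functions of $T$ with bounded total variation, so their expectations change by $o(1)$ when $p_{z,\pm}$ is replaced by $q_z$. Averaging over the two signs gives, uniformly in $T$ and $z$,
$$\delta^{-2}\sup_{p\in\mathcal P}\mathrm{MSE}[T]\ge E_{q_z}(S-z)^2+\gamma^2-o(1).\tag{A.12}$$

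By (A.1), the Fisher information for $z$ in the full data under $q_z$ satisfies, uniformly in $|z|\le A$,
$$I(z)=\sum_i\frac{N\delta^2\phi(u_i)^2}{R(\phi)^2\,v(q_z(x_i))}\longrightarrow\frac{\tau_0}{v(\theta)R(\phi)}.$$
The van Trees inequality [Gill and Levit (1995)] states that the average of $E_{q_z}(S-z)^2$ under the prior density $A^{-1}\cos^2(\pi z/2A)$ on $[-A,A]$ is at least $\{\sup_zI(z)+\pi^2/A^2\}^{-1}$. Insert this in (A.12). Let $K\to\infty$, then $A\to\infty$, and then $v(\theta)\to\bar v$. The lower limit of $\mathcal R(h)/\delta^2$ is at least the value of (A.11) at $\tau_0$, which completes the proof. ∎

It remains to prove the lemmas. The first says that a weighted table is nearly determined in law by its expectation. Part (a) uses convolution smoothing of the kind developed by Roos (2001) for generalized multinomial distributions. Related comparisons for unweighted samples are in Han and Niles-Weed (2024). Part (b) combines Lindeberg's replacement method with a concentration inequality of Esseen.

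**Lemma 1** *Let $\Pi$ be a strictly positive probability on a set $\mathcal Y$ of $D$ points, and write $\|\alpha\|^2=\sum_y\alpha(y)^2/\Pi(y)$. For $i=1,\dots,m$, let $P_i$ and $Q_i$ be probabilities on $\mathcal Y$, and put $\alpha_i=Q_i-P_i$. Suppose that*
$$\Pi/2\le P_i,Q_i\le2\Pi,\qquad|\alpha_i|\le\eta\Pi,\qquad0<\eta\le1.$$
*Let $0<w_i\le W$ and $\Gamma=m^{-1/2}\|\sum_iw_i\alpha_i\|$. Compare independent $Y_i\sim P_i$ with independent $Y_i\sim Q_i$.*

*(a) Suppose that the $w_i$ are integers and at least $cm$ of them equal 1. Then the two laws of the table (2.2) are within $C(\Gamma+\eta D)+e^{-cm/8}$ in total variation.*

*(b) Suppose that at least $cm$ of the $w_i$ are at least 1. Then, for every $f:\mathcal Y\to\mathbb R$, the two distribution functions of $\sum_iw_if(Y_i)$ differ by at most $C(\Gamma+\eta^{1/2})^{1/2}$.*

*The constant $C$ depends only on $c$ and $W$.*

**Proof of Lemma 1.** (a) We work with signed measures on $\mathbb Z^{\mathcal Y}$. Products denote convolutions, and $|\cdot|_1$ is the $\ell^1$ norm. Let $z_y$ be the point mass at the $y$-th unit vector, and identify a measure $\alpha$ on $\mathcal Y$ with $\sum_y\alpha(y)z_y$.

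If $\alpha$ and $\alpha'$ are measures on $\mathcal Y$ with total mass zero and $\ell\ge1$, then
$$|\alpha\Pi^{\ell-1}|_1\le\ell^{-1/2}\|\alpha\|,\qquad|\alpha\alpha'\Pi^{\ell-1}|_1\le2\ell^{-1}\|\alpha\|\|\alpha'\|.\tag{A.13}$$
Indeed, $\alpha\Pi^{\ell-1}$ is the image, under the frequency map, of the measure with density $\ell^{-1}\sum_{j=1}^\ell\alpha(y_j)/\Pi(y_j)$ relative to $\Pi^{\otimes\ell}$. This density has second moment $\|\alpha\|^2/\ell$, which gives the first bound. The second follows by splitting $\Pi^{\ell-1}$ into two nearly equal powers.

For each $i$ with $w_i=1$, toss an independent fair coin. On heads, draw $Y_i$ from $\Pi$ under both hypotheses. On tails, draw it from $2P_i-\Pi$ or $2Q_i-\Pi$, respectively. This reproduces the given laws. By Hoeffding's inequality, the number $\ell$ of heads is at least $cm/4$ except with probability $e^{-cm/8}$.

Condition on coins with $\ell\ge cm/4$. Let $i$ now range over the indices other than heads, including those with $w_i>1$. Call their conditional laws $P_i'$ and $Q_i'$, and put $\alpha_i'=Q_i'-P_i'$. Then $P_i',Q_i'\le3\Pi$ and $|\alpha_i'|\le2\eta\Pi$. For $0\le\sigma\le1$, put
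$$F_i=\sum_y(P_i'+\sigma\alpha_i')(y)\,z_y^{w_i},\qquad G=\prod_iF_i,\qquad G_i=\prod_{j\ne i}F_j.$$
The two conditional laws of the table are $\Pi^\ell G$ at $\sigma=0$ and $\sigma=1$.

We use the algebraic identity
$$z_y^w=\Pi^w+w\Pi^{w-1}(z_y-\Pi)+(z_y-\Pi)^2\Omega_{y,w},\qquad \Omega_{y,w}=\sum_{j=0}^{w-2}(w-1-j)z_y^j\Pi^{w-2-j},$$
in which $|\Omega_{y,w}|_1\le W^2$. Since $\alpha_i'$ has mass zero, it gives
$$\frac{d}{d\sigma}\Pi^\ell G=\Pi^{\ell-1}G\sum_iw_i\alpha_i'+\sum_iw_i\alpha_i'(\Pi^{w_i}-F_i)\Pi^{\ell-1}G_i+\sum_{i,y}\alpha_i'(y)(z_y-\Pi)^2\Pi^\ell \Omega_{y,w_i}G_i.$$
We bound the three terms using (A.13) and $\|z_y-\Pi\|\le\Pi(y)^{-1/2}$.

* The first has norm at most $\ell^{-1/2}\|\sum_iw_i\alpha_i'\|$.
* In the second, each $\Pi^w-z_y^w$ is $\Pi-z_y$ times a measure of norm $w$. So this term has norm at most $Cm\eta\ell^{-1}\sum_y\Pi(y)^{1/2}\le C\eta D^{1/2}$.
* The third has norm at most $Cm\ell^{-1}\sum_y\eta\le C\eta D$.

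Averaging over all outcomes of the coins,
$$E\Big\|\sum_iw_i\alpha_i'\Big\|^2=m\Gamma^2+\sum_{i:\,w_i=1}\|\alpha_i\|^2\le m(\Gamma^2+\eta^2).$$
Integrating over $\sigma$ and then over the coins proves (a).

(b) Write $S=\sum_iw_if(Y_i)$ and $\lambda=(\Gamma+\eta^{1/2})^{-1}$. Adding a constant to $f$, we may assume that 0 is a median of $f$ under $\Pi$. If $m\Pi(f\ne0)<\lambda$, the two laws of $(f(Y_i))_i$ are within $\eta\lambda\le\eta^{1/2}$ in total variation, and we are done. Otherwise, rescale $f$ so that its truncation $\bar f$ to $[-1,1]$ satisfies $m\,\Pi(\bar f^2)=\lambda$.

Esseen (1968) proved that, for independent variables $X_i$ with independent copies $X_i'$,
$$\sup_t\Pr\Big(t\le\sum_iX_i\le t+1\Big)\le C\Big[\sum_iE\min\{1,(X_i-X_i')^2\}\Big]^{-1/2}.$$
Take $X_i=w_if(Y_i)$. When $w_i\ge1$, the median property and the bound $P_i,Q_i\ge\Pi/2$ show that the $i$-th expectation is at least $\Pi(\bar f^2)/8$. Under either hypothesis, therefore,
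$$\sup_t\Pr(t\le S\le t+1)\le C\lambda^{-1/2}.\tag{A.14}$$

Let $\chi$ be a translate of a fixed smooth function that decreases from 1 to 0 on $[t,t+1]$. Uniformly in $z\in\mathbb R$,
$$\chi(z+w_if(y))=\chi(z)+w_i\bar f(y)\chi'(z)+O(\bar f(y)^2).$$
This is Taylor's theorem when $|f(y)|\le1$, and follows from boundedness otherwise. Let $E_\sigma$ refer to the laws $P_i+\sigma\alpha_i$, and put $S_i=S-w_if(Y_i)$. Then
$$\frac d{d\sigma}E_\sigma\chi(S)=\sum_{i,y}\alpha_i(y)E_\sigma\chi(S_i+w_if(y))=\sum_iw_i\,\alpha_i(\bar f)\,E_\sigma\chi'(S_i)+O(\eta\lambda).$$
We have $|\alpha_i(\bar f)|\le\eta\Pi(|\bar f|)$ and $|E_\sigma\chi'(S_i)-E_\sigma\chi'(S)|\le C\Pi(|\bar f|)$. So replacing $S_i$ by $S$ costs a further $O(\eta\lambda)$. By the Cauchy–Schwarz inequality, $|\sum_iw_i\alpha_i(\bar f)|\le\Gamma\lambda^{1/2}$.

Integrating over $\sigma$ and using (A.14), the distribution functions differ by at most $C(\lambda^{-1/2}+\Gamma\lambda^{1/2}+\eta\lambda)$. This gives (b). ∎

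**Lemma 2** *Let $\nu<2/3$. Fix $\theta\in(0,1)$, $a\ge0$, $\kappa>0$, $\Lambda>0$ and an integer $J\ge1$. Let $h\le\bar h$, $b$ and $\delta$ be sequences such that, for each $K$, either $b=h$ or $b\le u_*h$, and*
$$Kb\ge K^{1/2},\qquad Na^2b^2=O(K^{-\kappa}),\qquad0<\delta=O(n^{-2/5}).$$
*Suppose that $p(t)=q(t)$ for $b<|t-x|\le h$, and that for $|u|\le1$,*
$$p(x+bu)=\theta+abu+\delta\psi_p(u),\qquad q(x+bu)=\theta+abu+\delta\psi_q(u),$$
*where $\psi_p$ and $\psi_q$ have supremum norm and total variation at most $\Lambda$. If $\psi=\psi_q-\psi_p$ satisfies $\int_{-1}^1\phi(bu/h)u^j\psi(u)\,du=0$ for $0\le j<J$, then*
$$d(p,q)\le C\big\{\delta\,(nb)^{1/2}(Na^2b^2)^{J/2}\big\}^{1/2}+o(1),$$
*uniformly over such pairs. The constant $C$ depends only on $\phi$, $\theta$, $\Lambda$ and $J$.*

**Proof of Lemma 2.** *Reduction to Lemma 1.* The observations with $b<|x_i-x|\le h$ have the same law under $p$ and $q$, so we may condition on them. There remain $m\asymp Kb$ points with $|x_i-x|\le b$ and positive weight. In this proof, write $u_i=(x_i-x)/b$.

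Under Assumption 4, a table estimator is now a function of the table of these $m$ points. After division by a constant, their weights satisfy the hypothesis of Lemma 1(a). When $b\le u_*h$, they are all equal.

For a ratio estimator, the event $\{T\le t\}$ has the form $\{\sum_iw_i(f_1-tf_0)(Y_i)\le t'\}$, with the sum over the same $m$ points. After division by $\phi(u_*)$, the weights satisfy the hypothesis of Lemma 1(b).

*Truncation.* Let $B_t$ be the probability function of $B(N,t)$, and put
$$\mathcal Y=\{y\in\{0,\dots,N\}:|y-N\theta|\le N^{1/2}\log K\}.$$
Then $D\le3N^{1/2}\log K$. All success probabilities involved lie in $\mathcal I=\{t:|t-\theta|\le ab+\Lambda\delta\}$, and $(ab+\Lambda\delta)N^{1/2}\log K\to0$. For $t\in\mathcal I$, Hoeffding's inequality gives
$$B_t(\mathcal Y^c)\le\zeta:=2\exp\{-(\log K)^2/2\}.$$
For $t\in\mathcal I$ and $y\in\mathcal Y$,
$$|\partial_t\log B_t(y)|=|y-Nt|/v(t)\le CN^{1/2}\log K.\tag{A.15}$$
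In particular, $B_t(y)/B_\theta(y)\to1$ uniformly.

Let $\Pi$, $P_i$ and $Q_i$ be $B_\theta$, $B_{p_i}$ and $B_{q_i}$ conditioned on $\mathcal Y$. This conditioning changes the joint laws by $O(m\zeta)=o(1)$ in total variation, and changes each probability on $\mathcal Y$ by $O(\zeta)\Pi(y)$. By (A.15), Lemma 1 applies with $\eta=C(\delta N^{1/2}\log K+\zeta)$. Since $N\delta=O(N^{3/5}K^{-2/5})$ and $\nu<2/3$, we have $\eta D\to0$.

*The bound on $\Gamma$.* Differentiate the identity
$$\sum_{y=0}^N\frac{B_{t_1}(y)B_{t_2}(y)}{B_t(y)}=\Big\{1+\frac{(t_1-t)(t_2-t)}{v(t)}\Big\}^N$$
$j$ times in each of $t_1$ and $t_2$ at $t_1=t_2=t$. This gives $\sum_y\{\partial^jB_t(y)\}^2/B_t(y)=j!\,(N)_j/v(t)^j$. Restricting to $\mathcal Y$, we obtain $\|\partial^jB_t\|\le C_jN^{j/2}$ for $t\in\mathcal I$.

Expand first in $\delta$ about $\theta+abu_i$, and then in $abu_i$ about $\theta$. With the remainder measured in the norm $\|\cdot\|$,
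$$Q_i-P_i=\delta\psi(u_i)\sum_{j<J}\frac{(abu_i)^j}{j!}\,\partial^{j+1}B_\theta+O\big(\delta N^{1/2}(Na^2b^2)^{J/2}+N\delta^2+\zeta\big).$$
By (A.1) and the orthogonality hypothesis, $\sum_iw_iu_i^j\psi(u_i)=O(1)$ for $j<J$. Hence
$$\Gamma\le C\delta(Nm)^{1/2}(Na^2b^2)^{J/2}+C\big\{\delta N^{1/2}+K^{1/2}N\delta^2+K^{1/2}\zeta\big\}.$$
The expression in braces tends to zero, since $\delta N^{1/2}\le N\delta\to0$ and $K^{1/2}N\delta^2=O(N^{1/5}K^{-3/10})$. Also $Nm\asymp nb$. Because $d\le1$, either part of Lemma 1 yields $d(p,q)\le C\Gamma^{1/2}+o(1)$, which proves the lemma. ∎
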